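# Random Network Distillation, Deep Ensembles, and Bayesian Inference Remain Equivalent under Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Random network distillation (RND) estimates uncertainty without looking at the labels. It is known to agree with deep ensembles and Bayesian inference at infinite width, where networks are kernel machines and posterior variances cannot depend on labels. Whether this agreement survives feature learning has been open. We prove that it does, for finite networks of any fixed depth trained to Langevin equilibrium on a task drawn from their prior. Our bounds are non-asymptotic, do not constrain the ratio of sample size to width, and apply to all but a vanishing fraction of sample sizes. (1) For every input distribution, the errors of a single RND model on a region of input space have asymptotically the same law as the disagreements within an infinite ensemble trained on the real labels. (2) For high-dimensional inputs from Lipschitz generative models, the posterior at a typical test input is asymptotically Gaussian, and RND recovers its variance. This yields a posterior sampler. Both results cover a regime in which the network provably outperforms every kernel method and the infinite-width formulas fail. One common practice does break there: sharing hidden layers among $K$ heads makes RND overconfident by a factor of order at least $K/\log K$.

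## 1 Introduction

Three tools are widely used to measure what a neural network does not know. Bayesian inference reports the spread of the posterior. A deep ensemble (Lakshminarayanan et al., 2017) reports the disagreement between independently trained networks. Random network distillation (RND; Burda et al., 2019) trains one predictor to imitate a fixed random target network on the training inputs, and reports the prediction error.

Zanger et al. (2026) showed that suitable versions of RND reproduce the other two in the neural tangent kernel (NTK) limit, where the width tends to infinity and the data set stays fixed. They leave open whether this holds for finite networks that learn features.

There is good reason for doubt, because RND never sees the labels. For a kernel machine this is harmless, since the posterior variance of a Gaussian process depends only on the inputs. A network that learns features adapts them to its labels, so the RND predictor and the ensemble learn unrelated features. Consider the width-one network $a\langle w,x\rangle/\sqrt d$ with $1\ll N\ll d$ isotropic inputs. Its labels reveal $a^2$ and little else, so its posterior variance is about $a^2$. RND reports the same quantity for an independent draw of $a$.

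We show that width removes this obstruction, even when there is enough data to leave the kernel regime. We study Langevin training at equilibrium, so ensemble members are posterior samples by construction. The question is whether RND matches them on the particular task that was observed. We make three contributions.

1. *Ensemble equivalence for arbitrary inputs:* One RND model recovers the law of the ensemble's disagreement, and of a member's true error, on any fixed region that is not too rare. The proof uses concentration of the NTK at initialization. It does not require the NTK to stay constant during training.
2. *Posterior equivalence at individual inputs:* For mixtures of high-dimensional Lipschitz generative models, the posterior at a test input is approximately Gaussian, and rescaled RND errors are approximate samples of the centered posterior. Along the way we prove the joint Gaussianity that replica calculations for deep networks take as an ansatz.
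3. *Separation from the kernel regime:* With order $\alpha$ samples per parameter, the posterior variance is of order $1/\alpha$ up to a logarithm, while the kernel formulas stay above a constant. RND with a scalar target tracks the true value. RND with many heads on shared hidden layers does not.

## 2 Preliminaries

We use fully connected networks of depth $L\ge2$ and hidden width $n\ge2$,

$$z^1=\sigma_b b^1+\frac{\sigma_w}{\sqrt d}W^1x,\qquad z^{l+1}=\sigma_b b^{l+1}+\frac{\sigma_w}{\sqrt n}W^{l+1}\phi(z^l),\qquad f(x;\theta)=z^L\in\mathbb R,$$

with $\sigma_w>0$ and prior $\theta\sim\mathcal N(0,I)$. The activation $\phi\in C^3$ has bounded first, second and third derivatives, as do tanh, SiLU and GELU. All inputs lie in the ball $\mathbb B=\{x\in\mathbb R^d:|x|\le R\sqrt d\}$.

Constants $c,C>0$ may depend on $L,\phi,\sigma_w,\sigma_b,R$, on the noise level $\sigma$, and on the Lipschitz constant $B$ of Section 4. They never depend on $n$, $d$, the sample size, or other properties of the inputs.

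**Networks at initialization.** The empirical NTK (Jacot et al., 2018) is $\Theta_\theta(x,x')=\langle\nabla_\theta f(x;\theta),\nabla_\theta f(x';\theta)\rangle$. The following facts are standard, and we prove them in Appendix B.1.

**Lemma 2.1** (Initialization). *There is $\Delta\le C\sqrt{\log n/n}$ such that, under the prior and for all $x,x'\in\mathbb B$,*

$$\mathbb E f(x;\theta)^8\le C,\qquad \mathbb E\,\Theta_\theta(x,x)\le C,\qquad \operatorname{Var}\Theta_\theta(x,x')\le\Delta^2 .\tag{1}$$

**Data.** The training inputs $\mathcal X_t$ consist of an arbitrary fixed history of $N_0\ge0$ points, followed by $t$ independent draws $x_1,\dots,x_t$ from an arbitrary distribution $\mu$ on $\mathbb B$. The task is $f^*=f(\cdot;\theta^*)$, with $\theta^*$ drawn from the prior independently of the inputs. Each input has a label $y=f^*(x)+\sigma\xi$, with independent standard Gaussian $\xi$ and fixed $\sigma>0$. The labelled data set is $\mathcal D_t$.

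**Training and ensembles.** Langevin training is gradient flow with weight decay and injected noise:

$$d\theta=-\nabla\mathcal L(\theta)\,ds+\sqrt2\,d\mathrm B_s,\qquad \mathcal L(\theta)=\frac{|f(\mathcal X_t;\theta)-\mathcal Y_t|^2}{2\sigma^2}+\frac{|\theta|^2}{2},$$

where $\mathcal Y_t$ is the label vector and $\mathrm B$ is Brownian motion. Its stationary law is the exact finite-width posterior. A *trained network* is a draw from this law. An ensemble consists of independent draws $f^a=f(\cdot;\theta^a)$, $a=1,2,\dots$. We write $m(x)$ and $\Sigma(x,x')$ for the posterior mean and covariance of the output.

**Random network distillation.** The target is an independent prior draw $g=f(\cdot;\psi)$. We label the same inputs by $g(x)+\sigma\xi'$, drawing fresh noise once per data point, and call the result $\mathcal D'_t$. The predictor $f(\cdot;\vartheta)$ is trained on $\mathcal D_t'$. The RND error is $\epsilon=f(\cdot;\vartheta)-g$.

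By Bayes' rule, $\theta^*,\theta^1,\theta^2,\dots$ are i.i.d. given $\mathcal D_t$. This is known as the Nishimori identity. Each of them is therefore marginally $\mathcal N(0,I)$, and

$$(\vartheta,\psi),\quad(\theta^1,\theta^*),\quad(\theta^1,\theta^2)\quad\text{have the same law given the inputs.}\tag{2}$$

Thus RND is correct on average over tasks. This is true even in the width-one example, and says little about the observed task.

**Sample sizes and test distributions.** Learning curves are predicted to jump at isolated sample sizes (Barbier et al., 2025), and at a jump two tasks need not behave alike. We therefore draw $t$ uniformly from $\{0,\dots,M-1\}$, independently of everything else. Expectations include this draw.

We evaluate uncertainty under a fixed test distribution $\nu$ with $\nu\le\mu/p$ for some $p\in(0,1]$. For example, $\nu$ may be $\mu$ conditioned on a region of probability $p$. We write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm and set

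$$N=N_0+2M,\qquad \eta=\frac{\sqrt N+N\sqrt\Delta}{M},\qquad \delta=\frac{\eta^{1/4}}{p}.$$

If $M$ is any fixed fraction of $N$, then $\eta=O\big(N^{-1/2}+(\log n/n)^{1/4}\big)$. For fixed $p$, this gives $\delta\to0$ as $n,N\to\infty$ **at any relative rate and in any dimension**. By Markov's inequality, our conclusions then hold at all but a vanishing fraction of the sample sizes in the window.

## 3 Equivalence of Random Network Distillation & Deep Ensembles at Finite Width

For a function $e$, let $\mathcal P[e]$ be the law of $e(x)+\sqrt2\sigma\zeta$, where $x\sim\nu$ and $\zeta\sim\mathcal N(0,1)$ are independent. When $e$ is the difference of two networks, this is the law of the difference of their noisy predictions.

The infinite ensemble trained on the real labels has disagreement law and mean variance

$$\bar{\mathcal P}=\mathbb E\big[\mathcal P[f^1-f^2]\,\big|\,\mathcal D_t\big],\qquad V=\int\Sigma(x,x)\,\nu(dx).$$

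Both are functions of the labels. In contrast, $v=\mathbb E[V\mid\mathcal X_t]$ is not. We compare laws in the norm $\|P-Q\|_w=\int(1+y^2)\,|P-Q|(dy)$, which controls both total variation and second moments.

**Theorem 3.1** (Ensemble equivalence for arbitrary inputs). *Let $e$ be the RND error $\epsilon$, the disagreement $f^1-f^2$, or the true error $f^1-f^*$. Then*

$$\mathbb E\,\big\|\mathcal P[e]-\bar{\mathcal P}\big\|_w\le C\delta^{1/3}.$$

*Moreover,*

$$\mathbb E\,\Big|\tfrac12\|e\|_\nu^2-V\Big|+\mathbb E\,|V-v|\le C\delta^{1/3}.$$

*The same holds for any model that is continuously differentiable in $\theta$ and satisfies (1).*

***Proof sketch.*** By (2), it suffices to show that $\mathcal P[f^1-f^2]$ is nearly determined by the inputs. A martingale argument shows that it hardly depends on which two ensemble members are drawn. To remove the dependence on the labels, we replace each of the next few labels $y$ by a very noisy version of the phase $\omega y \bmod 2\pi$. The log-likelihood of these probes measures the characteristic function of $\bar{\mathcal P}$ at $\omega$. It is also a difference of two log marginal likelihoods. The squared gradient of each in $\theta^*$ is a quadratic form in the NTK at $\theta^*$. Since $\theta^*$ is a prior draw, (1) applies however far training moves the weights. See Appendix B.2.

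Theorem 3.1 concerns one realization of the target and one realization of the task. A single RND model therefore gives the size, shape and quantiles of the noisy test error for almost every task on these inputs. The probes occur only in the proof.

### 3.1 Arbitrary Predictors

In practice, predictors are trained with SGD or Adam and stopped early. Burda et al. (2019) also raised the concern that a powerful predictor might imitate the target too well and hide real uncertainty. The next result covers every training procedure.

**Corollary 3.2** (No predictor is overconfident). *Let $u\in L^2(\nu)$ be computed from $\mathcal D_t'$ by any randomized algorithm. Let $m'$ be the posterior mean given $\mathcal D'_t$, and put $b=\|u-m'\|_\nu$. Then*

$$\|u-g\|_\nu^2=V+b^2+2b\varrho_1+\varrho_2,\qquad \mathbb E\varrho_1^2\le C\delta,\quad \mathbb E|\varrho_2|\le C\delta^{1/3}.$$

*In particular, $\mathbb E\,\big(V-\|u-g\|_\nu^2\big)_+\le C\delta^{1/3}$.*

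***Proof sketch.*** Expand the square around $m'$. The posterior covariance operator has small norm, which controls the cross term. Theorem 3.1 identifies $\|m'-g\|^2_\nu$ with $V$. See Appendix B.2.

The mean squared RND error is thus the posterior variance of the real task, plus the squared distance of the predictor from the optimal one.

## 4 Equivalence of Random Network Distillation & Bayesian Posteriors at Finite Width

We now pass from regions to individual inputs. Call $\nu$ a *Lipschitz generative model* if it is the law of $T(z)$, where $z\sim\mathcal N(0,I_k)$ for some $k$ and $T:\mathbb R^k\to\mathbb B$ is $B$-Lipschitz. Examples are the uniform law on a cube, Gaussians of bounded covariance projected onto $\mathbb B$, and bounded outputs of ReLU generators with bounded Lipschitz constant.

We assume this only of $\nu$. The training distribution may be a mixture of such models, as when each latent state of an environment emits a high-dimensional observation. Each component then has its own variance $v$. Put $n_*=\min(n,d)$.

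**Proposition 4.1** (Joint Gaussianity under any coupling). *Let $\nu$ be a Lipschitz generative model. Let $\theta_1,\dots,\theta_r$ have any joint law with $\mathcal N(0,I)$ marginals, and let $G=\sum_a\omega_af(\cdot;\theta_a)$ for a fixed $\omega\in\mathbb R^r$. Then*

$$\mathbb E\,\Big|\int e^{\mathrm iG}d\nu-\exp\Big(\mathrm i\int G\,d\nu-\tfrac12\operatorname{Var}_\nu G\Big)\Big|\le C(1+|\omega|_1)^2\,n_*^{-1/8},$$

*with $C$ independent of $r$.*

***Proof sketch.*** After slight smoothing, a random network has a bounded gradient and a small Hessian as a function of $z$. Both properties pass to linear combinations by the triangle inequality, whatever the coupling. Together they imply Gaussianity through a second-order Poincaré inequality. See Appendix B.3.

Posterior samples have prior marginals, so Proposition 4.1 applies to them at every sample size. It describes fixed networks at a random input. Combining it with Theorem 3.1 lets us exchange the two roles.

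**Theorem 4.2** (Gaussian posterior with the RND variance). *Let $\nu\le\mu/p$ be a Lipschitz generative model, and put $\delta_*=\delta^{1/3}+n_*^{-1/8}$. Let $\Pi_x$ be the exact posterior law of $f(x;\theta)$ given $\mathcal D_t$. Then*

$$\mathbb E\int W_2^2\big(\Pi_x,\ \mathcal N(m(x),v)\big)\,\nu(dx)\le C\delta_*^{1/5},$$

*where $W_2$ is the quadratic Wasserstein distance. The same bound holds with $v$ replaced by the statistic $\frac12\|\epsilon\|_\nu^2$ of a single RND model.*

***Proof sketch.*** Take the squared distance between the two centered characteristic functions and average it over $x$. The result involves only the laws of $f^1-f^2$ and $f^1-m$ under $\nu$. These are approximately Gaussian by Proposition 4.1, with variances $2v$ and $v$ by Theorem 3.1. See Appendix B.3.

To leading order, the labels affect the posterior at a test input only through its mean. We obtain finite-width versions of the posterior sampler and the chi-squared law of Zanger et al. (2026).

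**Corollary 4.3** (Posterior sampling and finite ensembles). *In the setting of Theorem 4.2, let $\epsilon_1,\dots,\epsilon_K$ be the errors of $K$ independent RND models on the same inputs. Conditionally on $\mathcal D_t$:*

1. *The values $m(x)+\epsilon_k(x)/\sqrt2$ are i.i.d., and their law is close to $\Pi_x$.*
2. *The statistic $\big(\frac1{2K}\sum_k\epsilon_k(x)^2\big)^{1/2}$ and the sample standard deviation of $f^1(x),\dots,f^{K+1}(x)$ are both close in law to $(v\chi^2_K/K)^{1/2}$.*

*Here "close" means that the expected $\nu$-average of $W_2^2$ is at most $C\delta_*^{1/5}$.*

***Proof sketch.*** By (2) and Theorem 4.2, $\epsilon_k(x)$ is approximately $\mathcal N(0,2v)$. See Appendix B.3.

## 5 Analysis of the Feature-Learning Regime

We next show, in a concrete model, that these results reach beyond kernel behavior. Let $\sigma_b=0$, let $\phi$ be odd and nonlinear, and let $d=n$. Draw $N_D=\alpha n^2$ inputs independently from the uniform law $\mu$ on $[-1,1]^d$, which is a Lipschitz generative model. Up to a constant, $\alpha$ is the number of samples per parameter.

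Let $\mathcal V_K$ be half the expected squared RND error per head at $x\sim\mu$, when the target and the predictor each have $K$ heads on shared hidden layers. Each head receives independent label noise. By (2), $\mathcal V_1$ is the expected posterior variance of the scalar task. It is also the mean squared error of the posterior mean.

**Theorem 5.1** (Failure of kernel formulas and of shared heads). *For all sufficiently large $n$, all $1\le\alpha\le\sqrt n$ and all $1\le K\le n$:*

(a) *$c/\alpha\le\mathcal V_1\le C\log(2\alpha)/\alpha$.*

(b) *Every predictor $c_0+\sum_iy_ic_i$, with $c_i\in L^2(\mu)$ depending only on the inputs and independent randomness, has mean squared error at least $c$. The infinite-width ensemble variance, and the posterior variances under the neural network Gaussian process (NNGP) and NTK priors, also have $\mu$-average at least $c$.*

(c) *$\mathcal V_K\le C\log(2\alpha K)/(\alpha K)$. Hence $\mathcal V_1/\mathcal V_K\ge cK/\log(2\alpha K)$.*

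***Proof sketch.*** The upper bounds hold because all $N_DK$ labels carry information about only $O(n^2)$ parameters. The lower bound in (a) is a Bayesian Cramér–Rao argument. For (b), a constant share of the target's variance is spread over at least $\binom d3$ directions, while a kernel predictor spans at most $N_D+1$. See Appendix B.4.

For a large constant $\alpha$, the trained network beats every fixed kernel by an arbitrarily large factor, so it must learn features. The infinite-width formulas overstate its uncertainty by a similarly large factor. Its expected posterior variance nevertheless stays bounded away from zero as $n\to\infty$, while the errors in Theorems 3.1 and 4.2 vanish.

Part (c) explains why Corollary 4.3 uses separate models. Heads are independent at infinite width. With feature learning, each head helps the predictor learn the hidden layers that all heads share.

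## 6 Related Work

Our starting point is Zanger et al. (2026), who build on the Bayesian NTK ensembles of He et al. (2020). Ciosek et al. (2020) proved that errors from fitting random priors are conservative in expectation for Gaussian process priors. Corollary 3.2 gives a counterpart for the finite-width posterior of the observed task. Jeong et al. (2026) design RND targets to reduce overgeneralization.

Cui et al. (2023) conjectured that posterior samples of a deep network have jointly Gaussian outputs. They also observed that the Nishimori identity transfers properties of a single random network to a posterior sample. Camilli et al. (2025) proved an information-theoretic reduction to a linear model for Gaussian inputs, odd activations and $o(n_*^{3/2})$ samples. With quadratically many samples, Maillard et al. (2024) treat one hidden layer with quadratic activation. Barbier et al. (2025) treat deep networks by the non-rigorous replica method, assuming joint Gaussianity. Proposition 4.1 proves this Gaussianity, though not the replica formulas. Other recent approaches to posteriors beyond the Gaussian process limit use large deviations (Papagiannouli et al., 2026) or perturbative expansions (Hanin and Jiang, 2026). Zou and Reeves (2026) develop Gaussian comparisons for posterior observables.

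Theorem 3.1 belongs to the family of overlap concentration results. Its martingale step is a pinning argument (Montanari, 2008). Combining side observations with concentration of the log marginal likelihood follows Barbier (2021) and Barbier and Panchenko (2022). Camilli et al. (2025) proved such concentration for deep networks with Gaussian inputs. Our probes are degraded copies of ordinary labels, so the model needs no perturbation. They also commute with shifts of the labels, which is what permits arbitrary inputs. To our knowledge, label-independence of the uncertainty of deep networks has not previously been proved in this generality.

## 7 Conclusions

For wide networks trained to equilibrium on a task from their prior, the equivalence of RND, ensembles and Bayesian inference does not rely on lazy training. Feature learning changes the amount of uncertainty substantially, but it changes it equally for almost all tasks. A random target can therefore stand in for the real one. The kernel formulas and the independence of shared heads do not survive.

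Two questions remain. One is whether the pointwise statement of Theorem 4.2 holds for arbitrary input distributions. The other is when the excess error $b^2$ in Corollary 3.2 is small for practical optimizers.

## A Limitations and Assumptions

The two-sided equivalences concern Langevin equilibrium. We prove no mixing time, and sampling may be hard in the regime of Section 5. We make no claim about ensembles trained by noiseless gradient descent. For other RND optimizers we have only Corollary 3.2.

The task is drawn from the prior, and the RND labels carry the same positive noise level as the real ones. If the task law instead has density at most $D$ with respect to the prior, the bounds of Sections 3 and 4 grow by at most a factor $D$. Adversarial labels, inputs chosen using the labels or RND errors, and regions of zero training probability are not covered.

The errors in Sections 3 and 4 are additive. Their exponents are small, and we have not optimized them.

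## B Proofs

We use the following standard tools (Boucheron et al., 2013):

- the Gaussian Poincaré inequality $\operatorname{Var}F\le\mathbb E|\nabla F|^2$;
- tensorization of variance, and Gaussian concentration for Lipschitz functions;
- the Donsker–Varadhan inequality $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F$;
- the bound $\mathbb P(\|W\|>\sqrt a+\sqrt b+r)\le e^{-r^2/2}$ for an $a\times b$ standard Gaussian matrix.

Unmarked matrix norms are operator norms.

### B.1 Networks at Initialization

**Proof of Lemma 2.1.** The Hessian estimate follows the idea of Liu et al. (2020). Let $\Xi$ denote any nonnegative random variable each of whose moments is bounded by a constant. Each layer is Gaussian given the previous one, so induction gives $|\phi(z^l)|\le\Xi\sqrt n$ and $|f|\le\Xi$. Also $\|W^l\|\le\Xi\sqrt n$ for $l\ge2$.

Let dots denote derivatives along a unit direction in parameter space. Then $|\dot z^1|\le C$ and

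$$\dot z^{l+1}=\sigma_b\dot b^{l+1}+\tfrac{\sigma_w}{\sqrt n}\big(\dot W^{l+1}\phi(z^l)+W^{l+1}(\phi'(z^l)\odot\dot z^l)\big).$$

Hence $|\dot z^l|\le\Xi$ uniformly in the direction, and $|\nabla_\theta f|\le\Xi$. Let $\beta^l$ and $\gamma^l$ be the gradients of $f$ with respect to $z^l$ and $\phi(z^l)$. Differentiating again gives

$$\ddot f=\sum_{l<L}\Big[\big\langle\gamma^l,\phi''(z^l)\odot\dot z^l\odot\dot z^l\big\rangle+\tfrac{2\sigma_w}{\sqrt n}\big\langle\beta^{l+1},\dot W^{l+1}(\phi'(z^l)\odot\dot z^l)\big\rangle\Big].$$

Here $|\beta^{l+1}|\le\Xi$. Given the hidden layers, each coordinate of $\gamma^l$ is a centered Gaussian of variance at most $\Xi/n$, because it is linear in $W^L$. So $\|\gamma^l\|_\infty\le\Xi\sqrt{\log n/n}$, and therefore $\|\nabla_\theta^2f\|\le\Xi\sqrt{\log n/n}$. The Poincaré inequality now gives

$$\operatorname{Var}\Theta_\theta(x,x')\le\mathbb E\big|\nabla^2f(x)\nabla f(x')+\nabla^2f(x')\nabla f(x)\big|^2\le C\log n/n.\qquad\square$$

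### B.2 Ensemble Equivalence

We may assume $\delta\le1/16$, since otherwise the claims follow from the moment bound in (1). Then $M^{-1/2}\le\eta\le2^{-16}$. Let $\mathcal I$ be the $\sigma$-field generated by $t$ and all inputs. Inputs after time $t$ are independent of $\mathcal D_t$, so $v=\mathbb E[V\mid\mathcal I]$. Hats denote characteristic functions.

**Lemma B.1.** *Let $P,Q$ be random laws on $\mathbb R$ with densities. Suppose $\mathbb E\int y^8\,d(P+Q)\le C$ and $\mathbb E\int|\hat P-\hat Q|^2d\omega\le C\gamma$ for some $\gamma\in(0,1]$. Then $\mathbb E\|P-Q\|_w\le C\gamma^{1/3}$.*

*Proof.* For $r\ge1$, use Cauchy–Schwarz and Plancherel on $[-r,r]$, and the moment bound outside it. This gives $C(r^{5/2}\gamma^{1/2}+r^{-6})$. The choice $r=\gamma^{-1/17}$ gives $C\gamma^{6/17}\le C\gamma^{1/3}$. $\square$

#### B.2.1 Proof of Theorem 3.1

Put $\lambda=p\,d\nu/d\mu\in[0,1]$. In this proof, $(\cdot,\cdot)$ and $\|\cdot\|$ refer to the complex space $L^2(\lambda\mu)$. Fix $\omega\in\mathbb R$. No constant below depends on $\omega$. Define

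$$Z^a(x)=e^{\mathrm i\omega f^a(x)-\sigma^2\omega^2/2}\quad(a=*,1,2),\qquad Z_t=\mathbb E[Z^*\mid\mathcal D_t],\qquad q=\|Z_t\|^2.$$

As the sample size increases, $Z_t$ is a martingale of norm at most one. Its expected squared increments sum to at most one. Averaging over $t$ gives, for every $J\ge1$,

$$\mathbb E\|Z_{t+J}-Z_t\|^2\le J/M.\tag{3}$$

**Step 1: the choice of ensemble members does not matter.** Given $\mathcal D_t$, the functions $Z^1-Z_t$ and $Z^2-Z_t$ are independent and centered. Let $\Gamma$ be their Hermitian covariance kernel. We have

$$(Z^1,Z^2)-q=(Z^1-Z_t,Z^2)+(Z_t,Z^2-Z_t).$$

Each term on the right has conditional second moment at most the Hilbert–Schmidt norm $\|\Gamma\|_{\rm HS}$.

Averaging $e^{-\mathrm i\omega y_{t+1}}$ over its label noise gives $\overline{Z^*(x_{t+1})}$. Therefore

$$\Gamma(x,x_{t+1})=\mathbb E\big[(Z_{t+1}(x)-Z_t(x))\,e^{-\mathrm i\omega y_{t+1}}\,\big|\,\mathcal D_t,x_{t+1}\big].$$

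Jensen's inequality, $\lambda\le1$ and (3) give $\mathbb E\|\Gamma\|_{\rm HS}^2\le1/M$. Hence

$$\mathbb E|(Z^1,Z^2)-q|\le2M^{-1/4}\le2\eta^{1/2}.\tag{4}$$

**Step 2: a log-likelihood measures $q$.** Let $s=\eta^{1/8}\le1/4$ and $J=\lceil\eta^{1/2}M\rceil$. Since $\eta^{1/2}M\ge1$, we have $J\le2\eta^{1/2}M\le M$. For $1\le j\le J$, put $s_j=s\sqrt{\lambda(x_{t+j})}$ and define the probe

$$A_j=\omega y_{t+j}+U_j\pmod{2\pi}.$$

Given the inputs, the $U_j$ are independent of each other and of everything else, and $U_j$ has density $1+2s_j\cos(\cdot)$. Densities on the circle are taken relative to the uniform probability measure.

Given $\theta^*$ and the inputs, the probes are independent of each other and of $\mathcal Y_t$, with densities

$$a\mapsto1+2s_j\operatorname{Re}\big(e^{-\mathrm ia}Z^*(x_{t+j})\big)\in[\tfrac12,\tfrac32].\tag{5}$$

Let $\mathcal G_j$ be generated by $\mathcal D_t$ and $(x_{t+i},A_i)_{i\le j}$, and let $Z_j'=\mathbb E[Z^*\mid\mathcal G_j]$. Given $\mathcal G_{j-1}$ and $x_{t+j}$, the density of $A_j$ is $1+\rho_j$, where

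$$\rho_j(a)=2s_j\operatorname{Re}\big(e^{-\mathrm ia}Z'_{j-1}(x_{t+j})\big).$$

Set $\Lambda=\sum_{j\le J}\log(1+\rho_j(A_j))$. We use the expansion $(1+\rho)\log(1+\rho)=\rho+\rho^2/2-\rho^3/6+O(\rho^4)$. Odd powers of $\rho_j$ integrate to zero over the circle. Averaging also over $x_{t+j}$ gives

$$\mathbb E\big[\log(1+\rho_j(A_j))\mid\mathcal G_{j-1}\big]=s^2\|Z'_{j-1}\|^2+O(s^4).$$

Each summand of $\Lambda$ is $O(s)$. Thus $\Lambda$ differs from the sum of these conditional means by a martingale of $L^2$ norm $O(s\sqrt J)$.

The probes are a randomized function of $\mathcal D_{t+J}$, so $Z_j'-Z_t=\mathbb E[Z_{t+J}-Z_t\mid\mathcal G_j]$. By (3), $\mathbb E\big|\|Z'_j\|^2-q\big|\le2\sqrt{J/M}$. Altogether,

$$\mathbb E\Big|\frac{\Lambda}{Js^2}-q\Big|\le C\Big(s^2+\frac1{s\sqrt J}+\sqrt{\frac JM}\Big)\le C\eta^{1/4}.\tag{6}$$

**Step 3: this log-likelihood is nearly determined by the inputs.** Condition on $\mathcal I$ throughout this step. For $j\in\{0,J\}$, let $O=(\mathcal Y_t,A_1,\dots,A_j)$, let $\pi$ be its density, and put $F_j=\log\pi(O)$. By the chain rule, $\Lambda=F_J-F_0$. We claim that

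$$\operatorname{Var}F_j\le C(N+N^2\Delta).\tag{7}$$

The variable $F_j$ is a function of the independent blocks $(\theta^*,\xi),U_1,\dots,U_j$, so we may tensorize its variance. By (5), changing one $U_i$ changes $F_j$ by at most $\log3$. These blocks contribute at most $CJ$.

For fixed $U$, the dependence on $(\theta^*,\xi)$ is through the label vector $y=f(\mathcal X_{t+j};\theta^*)+\sigma\xi$. This vector has at most $N$ entries. Let $r=\nabla_yF_j$.

Shifting $y$ by a vector $h$ translates $O$ by a fixed element $\tilde h$ of the product of lines and circles. Hence $o\mapsto\pi(o+\tilde h)$ is the density of $O$ when $\xi$ is replaced by $\xi-h/\sigma$. The Gaussian change of measure gives

$$\pi(o+\tilde h)=\pi(o)\,\mathbb E\big[e^{-\langle h,\xi\rangle/\sigma-|h|^2/(2\sigma^2)}\,\big|\,O=o\big].$$

Differentiating at $h=0$ yields $r=-\sigma^{-1}\mathbb E[\xi\mid O]$. By Jensen's inequality,

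$$\mathbb E\,rr^\top\preceq\sigma^{-2}I,\qquad\mathbb E|r|^4\le3N^2\sigma^{-4}.$$

Let $\Theta^*$ be the NTK matrix of $\theta^*$ on $\mathcal X_{t+j}$, and let $\bar\Theta=\mathbb E\Theta^*\succeq0$. The squared gradient of $F_j$ in $(\theta^*,\xi)$ is $r^\top\Theta^*r+\sigma^2|r|^2$. Split $\Theta^*=\bar\Theta+(\Theta^*-\bar\Theta)$. By (1), the expected squared gradient is at most

$$\sigma^{-2}\operatorname{tr}\bar\Theta+\big(\mathbb E|r|^4\big)^{1/2}\big(\mathbb E\|\Theta^*-\bar\Theta\|_F^2\big)^{1/2}+N\le C(N+N^2\Delta).$$

The Poincaré inequality proves (7).

**Step 4: conclusion.** By (7), $\mathbb E|\Lambda-\mathbb E[\Lambda\mid\mathcal I]|\le C\eta M$. Since $Js^2\ge\eta^{3/4}M$, combining this with (6) gives $\mathbb E|q-\mathbb E[q\mid\mathcal I]|\le C\eta^{1/4}$.

Let $P=\mathcal P[f^1-f^2]$ and $P_0=\mathbb E[P\mid\mathcal I]$. Then $(Z^1,Z^2)=p\hat P(\omega)$ and $\mathbb E[q\mid\mathcal I]=p\hat P_0(\omega)$. With (4), we obtain $\mathbb E|\hat P(\omega)-\hat P_0(\omega)|\le C\delta$ for every $\omega$.

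Both characteristic functions have modulus at most $e^{-\sigma^2\omega^2}$, so $\mathbb E\int|\hat P-\hat P_0|^2d\omega\le C\delta$. The eighth moments are bounded by (1), because $\theta^1$ and $\theta^2$ have prior marginals. Lemma B.1 gives

$$\mathbb E\|\mathcal P[e]-P_0\|_w\le C\delta^{1/3}$$

for $e=f^1-f^2$. Since $P_0$ depends only on the inputs, (2) gives the same bound for $e=\epsilon$ and $e=f^1-f^*$. Jensen's inequality gives it with $\bar{\mathcal P}$ in place of $\mathcal P[e]$. The triangle inequality proves the first claim.

The second moments of $\mathcal P[e]$, $\bar{\mathcal P}$ and $P_0$ are $\|e\|_\nu^2+2\sigma^2$, $2V+2\sigma^2$ and $2v+2\sigma^2$. This proves the second claim. The architecture entered only through (1). $\square$

#### B.2.2 Proof of Corollary 3.2

**Lemma B.2.** *View $\Sigma$ as an operator on $L^2(\nu)$. Then $\mathbb E\|\Sigma\|_{\rm HS}\le C\delta$. Moreover, $\mathbb E\big|\|f^1-m\|_\nu^2-v\big|\le C\delta^{1/3}$.*

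*Proof.* Let $m_+$ be the posterior mean given $\mathcal D_{t+1}$. Put

$$D(x,x')=\mathbb E\big[(m_+(x)-m(x))^2\mid\mathcal D_t,\,x_{t+1}=x'\big],\qquad k(x)=\sigma^2+\mathbb E[f^*(x)^2\mid\mathcal D_t].$$

As in Step 1, $\Sigma(x,x_{t+1})=\mathbb E[(m_+(x)-m(x))y_{t+1}\mid\mathcal D_t,x_{t+1}]$. Thus $\Sigma(x,x')^2\le D(x,x')k(x')$. We also have $\Sigma(x,x')^2\le k(x)k(x')$. Taking the geometric mean,

$$\Sigma(x,x')^2\le D(x,x')^{1/2}k(x)^{1/2}k(x').$$

The martingale argument for (3) gives $\mathbb E\iint D\,d\mu\,d\mu\le C/M$. By Cauchy–Schwarz and (1), $\mathbb E\iint\Sigma^2d\mu\,d\mu\le CM^{-1/2}\le C\eta$. Hence $\mathbb E\|\Sigma\|^2_{\rm HS}\le C\eta/p^2\le C\delta^2$.

For the second claim, use $\|f^1-m\|_\nu^2=\mathbb E[\|f^1-f^2\|_\nu^2\mid\mathcal D_t,\theta^1]-V$ and Theorem 3.1. $\square$

To prove the corollary, set $\varrho_1=\langle u-m',m'-g\rangle_\nu/b$, with $\varrho_1=0$ if $b=0$. Set $\varrho_2=\|m'-g\|_\nu^2-V$. The stated identity is then the expansion of the square.

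Given $\mathcal D'_t$ and $u$, the target $g$ has the posterior law. Its covariance operator is distributed as $\Sigma$, so $\mathbb E\varrho_1^2\le\mathbb E\|\Sigma\|_{\rm HS}\le C\delta$. Given the inputs, $(g,m')$ is distributed as $(f^1,m)$. Lemma B.2 and the bound on $|V-v|$ therefore control $\varrho_2$. The one-sided bound follows from $b^2+2b\varrho_1\ge-\varrho_1^2$. $\square$

### B.3 Posterior Equivalence

We need a form of the second-order Poincaré inequality of Chatterjee (2009), and include its short proof.

**Lemma B.3.** *Let $G$ be a smooth function of a standard Gaussian vector, with bounded first and second derivatives. Then*

$$\big|\mathbb Ee^{\mathrm iG}-e^{\mathrm i\mathbb EG-\operatorname{Var}G/2}\big|\le\big(\mathbb E|\nabla G|^4\big)^{1/4}\big(\mathbb E\|\nabla^2G\|^4\big)^{1/4}.$$

*Proof.* Assume $\mathbb EG=0$, and call the right side $\gamma$. With $z'$ an independent standard Gaussian vector, let

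$$\tau(z)=\int_0^1\big\langle\nabla G(z),\mathbb E_{z'}\nabla G(rz+\sqrt{1-r^2}z')\big\rangle\,dr.$$

Gaussian integration by parts gives $\mathbb E[GF(G)]=\mathbb E[\tau F'(G)]$ for smooth Lipschitz $F$. In particular, $\mathbb E\tau=\operatorname{Var}G$. The Poincaré and Hölder inequalities give $\operatorname{Var}\tau\le4\gamma^2$. Hence $\chi(r)=\mathbb Ee^{\mathrm irG}$ satisfies $|\chi'(r)+r\chi(r)\operatorname{Var}G|\le2r\gamma$. Integrating this differential inequality over $[0,1]$ proves the claim. $\square$

#### B.3.1 Proof of Proposition 4.1

First consider one prior draw. Write $f(T(z);\theta)=\langle a,h(z)\rangle$. Here $a$ collects the standard Gaussian readout weights and bias, and is independent of

$$h(z)=\big(\sigma_b,\ \sigma_w\phi(z^{L-1}(T(z)))/\sqrt n\big).$$

The Lipschitz constant $\ell$ of $h$ satisfies

$$\ell\le C\,\frac{\|W^1\|}{\sqrt{nd}}\prod_{l=2}^{L-1}\frac{\|W^l\|}{\sqrt n},\qquad\text{so}\qquad\mathbb E\ell^4\le Cn_*^{-2}.$$

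The Jacobian of $h$ exists almost everywhere and has rank at most $n_*$. Hence $\|\nabla h\|_F^2\le n_*\ell^2$.

For $s\in(0,1]$, let $h_s(z)=\mathbb E_{z'}h(\sqrt{1-s}\,z+\sqrt s\,z')$. Then $\|\nabla h_s\|_F^2\le n_*\ell^2$. The Hermite expansion gives

$$\mathbb E_z|h-h_s|^2\le s\,\mathbb E_z\|\nabla h\|_F^2\le sn_*\ell^2.$$

Let $H_j$ be the Hessian of the $j$th coordinate of $h_s$ at $z$, and put $S=\sum_jH_j^2$. For a unit vector $e$, integration by parts gives

$$\partial_i\partial_eh_s(z)=\frac{1-s}{\sqrt s}\,\mathbb E_{z'}\big[z_i'\,(\partial_eh)(\sqrt{1-s}\,z+\sqrt s\,z')\big].$$

By Bessel's inequality, $e^\top Se=\sum_i|\partial_i\partial_eh_s|^2\le s^{-1}\mathbb E_{z'}|\partial_eh|^2$. This gives $\|S\|\le\ell^2/s$. Summing over an orthonormal basis gives $\operatorname{tr}S\le n_*\ell^2/s$.

Wick's formula and the inequality $\operatorname{tr}(H_jH_kH_jH_k)\le\operatorname{tr}(H_j^2H_k^2)$ now yield

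$$\mathbb E_a\Big\|\sum_ja_jH_j\Big\|^4\le\mathbb E_a\operatorname{tr}\Big(\sum_ja_jH_j\Big)^4\le3\operatorname{tr}S^2\le\frac{3n_*\ell^4}{s^2}.$$

Similarly, $\mathbb E_a|\nabla\langle a,h_s\rangle|^4\le3n_*^2\ell^4$.

Now regard $G$ as a function of $z$, and let $G_s$ be its smoothing. Take norms over both the parameters and $z$. The triangle inequality, which uses only the marginal law of each $\theta_a$, gives

$$\|G-G_s\|_{L^2}\le C|\omega|_1\sqrt s,\qquad\|\nabla G_s\|_{L^4}\le C|\omega|_1,\qquad\big\|\,\|\nabla^2G_s\|\,\big\|_{L^4}\le\frac{C|\omega|_1}{n_*^{1/4}\sqrt s}.$$

Apply Lemma B.3 to $G_s$ for fixed parameters, and then take expectations. The absolute value in the proposition is a $3$-Lipschitz function of $G$ in $L^2$, so we may replace $G_s$ by $G$. The total error is at most $C(1+|\omega|_1)^2(\sqrt s+n_*^{-1/4}/\sqrt s)$. Choose $s=n_*^{-1/4}$. $\square$

#### B.3.2 Proof of Theorem 4.2

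We may assume $\delta_*\le1$ and $\delta\le1/16$. Let $\pi_x$ be the posterior law of $f(x;\theta)-m(x)$. For $\omega\in\mathbb R$,

$$\int|\hat\pi_x(\omega)|^2d\nu=\mathbb E\Big[\int e^{\mathrm i\omega(f^1-f^2)}d\nu\,\Big|\,\mathcal D_t\Big],\qquad\int\hat\pi_x(\omega)\,d\nu=\mathbb E\Big[\int e^{\mathrm i\omega(f^1-m)}d\nu\,\Big|\,\mathcal D_t\Big].$$

Proposition 4.1 applies to $\omega(f^1-f^2)$. It also applies to $\omega(f^1-m)$, which is the $L^2$ limit of $\omega(f^1-r^{-1}\sum_{a=2}^{r+1}f^a)$.

By Lemma B.2, the $\nu$-means of $f^1-f^2$ and $f^1-m$ have second moment at most $C\delta$. By Theorem 3.1 and Lemma B.2, their $\nu$-variances are $2v$ and $v$, up to $C\delta^{1/3}$ in $L^1$. The two displayed quantities are therefore $e^{-v\omega^2}$ and $e^{-v\omega^2/2}$, up to $C(1+\omega^2)\delta_*$ in $L^1$. Expanding the square gives

$$\mathbb E\int\big|\hat\pi_x(\omega)-e^{-v\omega^2/2}\big|^2\nu(dx)\le C(1+\omega^2)\delta_*.$$

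Convolve both $\pi_x$ and $\mathcal N(0,v)$ with $\mathcal N(0,\varsigma^2)$, where $\varsigma=\delta_*^{1/9}$. This moves each law by at most $\varsigma$ in $W_2$. Treating $x\sim\nu$ as part of the randomness, Lemma B.1 applies to the convolved laws with $\gamma=\delta_*\varsigma^{-3}\le1$.

For any two laws, leaving their common mass in place shows that $W_2^2(P,Q)\le2\|P-Q\|_w$. Hence

$$\mathbb E\int W_2^2(\pi_x,\mathcal N(0,v))\,d\nu\le C\big(\varsigma^2+\delta_*^{1/3}/\varsigma\big)\le C\delta_*^{2/9}\le C\delta_*^{1/5}.$$

The last claim follows from $W_2^2(\mathcal N(0,v),\mathcal N(0,v'))\le|v-v'|$ and Theorem 3.1. $\square$

#### B.3.3 Proof of Corollary 4.3

Given the inputs, the RND models are i.i.d. and independent of the real labels. By (2), the law of $\epsilon_k(x)$ is the average, over labels, of the law of the difference of two independent draws from $\pi_x$. The variance $v$ is fixed in this average. Convexity of $W_2^2$ gives

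$$W_2^2\big(\operatorname{Law}(\epsilon_k(x)\mid\mathcal D_t),\mathcal N(0,2v)\big)\le4\,\mathbb E\big[W_2^2(\pi_x,\mathcal N(0,v))\mid\mathcal X_t\big].$$

With Theorem 4.2 and the triangle inequality, this proves item 1.

Both statistics in item 2 are $K^{-1/2}$-Lipschitz functions of at most $K+1$ independent coordinates. Couple each coordinate optimally with its Gaussian approximation. For Gaussian coordinates, both statistics have exactly the stated law. $\square$

### B.4 The Feature-Learning Regime

This section proves Theorem 5.1. Write $h^1(x)=\sigma_wx/\sqrt d$ and $h^{l+1}=\sigma_w\phi(W^lh^l)/\sqrt n$, so that $f=\langle a,h^L\rangle$. For a $2\times2$ covariance matrix $A$, let $\Phi(A)=\mathbb E\phi(z)\phi(z')$ with $(z,z')\sim\mathcal N(0,A)$. The NNGP kernels are $\kappa^1(x,x')=\langle h^1(x),h^1(x')\rangle$ and $\kappa^{l+1}=\sigma_w^2\Phi(\kappa^l)$, with $\Phi$ applied to the Gram matrix of each pair.

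Since $\phi$ is odd, the Gaussian covariance identity gives $\Phi(A)=A_{12}\Psi(A)$. Here $\Psi(A)$ averages $\mathbb E\phi'(z)\phi'(z')$ over covariances $rA_{12}$, $r\in[0,1]$, with the variances fixed. The function $\Psi$ is bounded. It is also Lipschitz, because derivatives in the covariance are expectations of second derivatives of $\phi'(z)\phi'(z')$.

Given layer $l$, an inner product at layer $l+1$ is an average of $n$ i.i.d. terms whose mean is given by $\sigma_w^2\Phi$. Induction over layers therefore gives, for $x,x'\in\mathbb B$,

$$\big\|\langle h^l(x),h^l(x')\rangle-\kappa^l(x,x')\big\|_{L^4}\le Cn^{-1/2},\qquad|\kappa^l(x,x')|\le C|\langle x,x'\rangle|/d.\tag{8}$$

Let $x\sim\mu$, and obtain $x^\rho$ by flipping each sign independently with probability $(1-\rho)/2$. By the law of large numbers, $\kappa^l(x,x^\rho)\to Q_l(\rho)$ in probability, where

$$Q_1(\rho)=\sigma_w^2\rho/3,\qquad Q_{l+1}(\rho)=\sigma_w^2\sum_{j\text{ odd}}c_{l,j}^2\big(Q_l(\rho)/Q_l(1)\big)^j.$$

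Here $c_{l,j}$ are the normalized Hermite coefficients of $\phi(\sqrt{Q_l(1)}\,\cdot)$. Each $Q_l$ is a nonzero power series with nonnegative coefficients and no constant term. Since $\phi$ is nonlinear, $Q_2$ has a positive coefficient of order at least three. Hence so does $Q_L$, say at order $j_0\ge3$.

#### B.4.1 The lower bound in (a)

We use a van Trees argument (Gill and Levit, 1995). Let $x\sim\mu$ be a test input. Let $W=W^{L-1}$ have rows $w_j$, and put $h=h^{L-1}(x)$, all evaluated at $\theta^*$. Define a vector field in $W$ by

$$U_j=n^{-1/2}a_j\big(\phi'(\langle w_j,h\rangle)-c_h\big)h,\qquad c_h=\mathbb E_w\phi'(\langle w,h\rangle).$$

For another input $x'$ with $h'=h^{L-1}(x')$, let

$$\Gamma(x')=\langle U,\nabla_Wf^*(x')\rangle=\frac{\sigma_w\langle h,h'\rangle}{n}\sum_ja_j^2\big(\phi'(\langle w_j,h\rangle)-c_h\big)\phi'(\langle w_j,h'\rangle).$$

Integrate by parts in $W$ against the joint density of parameters and labels, holding the labels fixed. This gives $\mathbb E\Gamma(x)=\mathbb E[(f^*(x)-m(x))S]$, where

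$$S=\langle U,W\rangle-\operatorname{div}U-\sigma^{-1}\sum_{i\le N_D}\xi_i\Gamma(x_i).$$

Hence $\mathcal V_1\ge(\mathbb E\Gamma(x))^2/\mathbb ES^2$.

For the numerator, $\mathbb E\Gamma(x)=\sigma_w\mathbb E\big[|h|^2\operatorname{Var}_w\phi'(\langle w,h\rangle)\big]\ge c$ for large $n$. This holds because $|h|^2\to Q_{L-1}(1)>0$ in probability and $\phi'$ is not constant.

For the denominator, $\langle U,W\rangle-\operatorname{div}U=n^{-1/2}\sum_ja_jT_j$, where the $T_j$ are independent of $a$ and have bounded second moments. This term has second moment at most $C$.

Given $h$ and $h'$, the mean of $\Gamma(x')$ is $\sigma_w\langle h,h'\rangle\operatorname{Cov}_w\big(\phi'(\langle w,h\rangle),\phi'(\langle w,h'\rangle)\big)$. This is $O(\langle h,h'\rangle^2)$ because $\phi''$ is bounded. The conditional variance is $O(\langle h,h'\rangle^2/n)$. For independent $x,x'\sim\mu$, (8) gives $\mathbb E\langle h,h'\rangle^4\le Cn^{-2}$, so $\mathbb E\Gamma(x_i)^2\le Cn^{-2}$.

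The $\xi_i$ are independent of the parameters and inputs. Therefore $\mathbb ES^2\le C(1+\alpha)$, and $\mathcal V_1\ge c/\alpha$. $\square$

#### B.4.2 Part (b)

We count dimensions, in the spirit of Ghorbani et al. (2021) and Hsu (2021). Let $F$ be either the finite random network or a draw from $\mathcal{GP}(0,\kappa^L)$.

Decompose $L^2(\mu)$ into the orthogonal spaces $\mathcal H_A$ of functions that are odd in the coordinates in $A\subseteq\{1,\dots,d\}$ and even in the others. Let $b_j$ be the expected squared norm of the projection of $F$ onto $\bigoplus_{|A|=j}\mathcal H_A$. By (8),

$$\sum_jb_j\rho^j=\mathbb E\,F(x)F(x^\rho)\longrightarrow Q_L(\rho)\qquad(0\le\rho\le1).$$

The coefficients are nonnegative with bounded sum, so they converge to those of $Q_L$. In particular, $b_{j_0}\ge c$ for large $n$.

The covariance operator of $F$ commutes with sign flips and permutations of coordinates. It is therefore block diagonal over the $\mathcal H_A$. Each block with $|A|=j_0$ has trace $b_{j_0}/\binom d{j_0}$, which also bounds its operator norm. Let $E$ be any subspace of dimension at most $N_D+1$ that is independent of $F$. Projecting $F$ and $E$ onto the sum of these blocks gives

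$$\mathbb E\operatorname{dist}(F,E)^2\ge b_{j_0}\Big(1-\frac{N_D+1}{\binom d{j_0}}\Big)\ge c$$

for large $n$, since $N_D\le n^{5/2}$. Taking $E=\operatorname{span}(c_0,\dots,c_{N_D})$ proves the claim about predictors.

Let $\Theta$ be the limiting NTK. The infinite-width ensemble variance is $\mathbb E\big(F(x)-\Theta_{x\mathcal X}\Theta_{\mathcal X\mathcal X}^{-1}F(\mathcal X)\big)^2$ with $F\sim\mathcal{GP}(0,\kappa^L)$. This is the error of a linear predictor of $F$, as is the NNGP posterior variance. Both therefore obey the bound. The NTK posterior variance is at least the NNGP posterior variance, because $\Theta\succeq\kappa^L$. $\square$

#### B.4.3 Part (c) and the upper bound in (a)

We combine an information bound of the kind used by Jeon and Van Roy (2022) with the change of measure of Xu and Raginsky (2017). Let $f$ have $K$ outputs and $n_{\rm par}$ weights, so $n^2\le n_{\rm par}\le Ln^2$. Let $\mathcal X$ be the inputs, $\mathcal D'$ the RND data, and $\mathsf I=I(\psi;\mathcal D')$ their mutual information with the target.

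*Information.* Apply the Donsker–Varadhan inequality to the marginal likelihood, with trial law $\tilde\psi\sim\mathcal N(\sqrt{1-s}\,\psi,sI)$. Its expected divergence from the prior is $\frac{n_{\rm par}}2\log(1/s)$. Therefore

$$\mathsf I\le\frac{n_{\rm par}}2\log\frac1s+\frac{\mathbb E|f(\mathcal X;\psi)-f(\mathcal X;\tilde\psi)|^2}{2\sigma^2}.$$

By the Hermite expansion and (1), each of the $N_DK$ squared differences has mean at most $2s\,\mathbb E\Theta_\psi(x,x)\le Cs$. Choosing $s=n_{\rm par}/(n_{\rm par}+N_DK)$ gives $\mathsf I\le Cn^2\log(2\alpha K)$.

*Training error.* Let $S=|f(\mathcal X;\vartheta)-f(\mathcal X;\psi)|$. The I-MMSE identity (Guo et al., 2005) states that $\mathsf I=\frac12\int_0^{\sigma^{-2}}\operatorname{mmse}(\gamma)\,d\gamma$. Here $\operatorname{mmse}(\gamma)$ is the minimal total squared error for estimating $f(\mathcal X;\psi)$ in Gaussian noise of variance $1/\gamma$. It is nonincreasing in $\gamma$, so

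$$\mathbb ES^2=2\operatorname{mmse}(\sigma^{-2})\le4\sigma^2\,\mathsf I.$$

*Test error.* Let $e=\|f(\cdot;\vartheta)-f(\cdot;\psi)\|_\mu$, so that $\mathbb Ee^2=2K\mathcal V_K$. Let $\mathcal E$ be the event that all weight matrices of both networks have norm at most $3\sqrt n$. Both networks have prior marginals, so $\mathbb P(\mathcal E^c)\le Ce^{-cn}$.

Fix $(\vartheta,\psi)\in\mathcal E$ and draw $\mathcal X$ independently of them. Then $S$ is a $C$-Lipschitz function of the Gaussian vector that generates $\mathcal X$, and its second moment is $N_De^2$. Gaussian concentration gives $\mathbb E_{\mathcal X}\exp\big(c(S-\sqrt{N_D}\,e)^2\big)\le2$.

Under the true joint law, the Donsker–Varadhan inequality therefore gives

$$c\,\mathbb E\big[\mathbf 1_{\mathcal E}(S-\sqrt{N_D}\,e)^2\big]\le I(\vartheta,\psi;\mathcal X)+\log2.$$

The target is independent of $\mathcal X$, and $\vartheta,\psi$ are i.i.d. given $\mathcal D'$. Hence

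$$I(\vartheta,\psi;\mathcal X)=I(\vartheta;\mathcal X\mid\psi)\le I(\vartheta;\mathcal D',\psi)=I(\vartheta;\mathcal D')=\mathsf I.$$

It follows that $N_D\,\mathbb E[\mathbf 1_{\mathcal E}e^2]\le C(\mathsf I+1)$. By Cauchy–Schwarz and (1), $\mathbb E[\mathbf 1_{\mathcal E^c}e^2]\le CK\exp(-cn)$. Thus

$$\mathcal V_K\le\frac{C\log(2\alpha K)}{\alpha K}+C\exp(-cn).$$

The last term is absorbed because $\alpha K\le n^{3/2}$. Taking $K=1$ gives the upper bound in (a). Combining the general bound with the lower bound in (a) gives the ratio in (c). $\square$
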